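# On the Output-Polynomial Construction of Integer Value Functions with Any Number of Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to construct the value function of an integer linear optimization problem. Problems are in standard form and bounded below, all right-hand sides vary, and ties are broken lexicographically. In the pure integer case, we construct a smallest description of the optimal solutions as a union of linear sets, in time polynomial in the input length and in the number of sets. The polynomial does not depend on the number of constraints or variables, and no integer programming solver is used. When there is also a fixed number of linearly independent continuous columns, we obtain the corresponding result for a smallest description by boxes, which records the local stability regions. For an arbitrary mixed integer problem, we construct a formula of Jeroslow type in time polynomial in its length, although this formula need not be a shortest one. In contrast, the minimal representation by points of strict local convexity cannot be constructed in output-polynomial time unless P = NP.

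## 1 Introduction

To embed one optimization problem in another, as in bilevel and two-stage stochastic optimization, we need a description of its optimal value at all right-hand sides at once. For a mixed integer linear optimization problem (MILP), this is the *value function*

$$z(b)=\min\{c_I^\top x+c_C^\top y : A_Ix+A_Cy=b,\ x\in\mathbb Z_+^I,\ y\in\mathbb R_+^C\}. \tag{MVF}$$

Here $A=(A_I\ A_C)$ has $m$ rows and $n$ columns. The data are integral and have encoding length $L$. We assume $z(0)=0$, so that no instance is unbounded. If $C=\emptyset$, the problem is a *pure integer linear optimization problem* (PILP).

Ralphs and Hassanzadeh (2014) asked for a representation of $z$ that is suitable for computation. They described $z$ by its *points of strict local convexity* and gave a cutting plane algorithm that solves a mixed integer nonlinear problem in each iteration. The algorithm is finite when the values $A_Ix$ range over a bounded set, which in effect requires bounds on the variables or the right-hand sides.

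Evaluating $z$ at one point is NP-hard, and explicit descriptions of $z$ can be exponentially long. The natural goal is therefore an *output-polynomial* algorithm, whose running time is polynomial in $L$ and in the size of a description that cannot be shortened. The following example shows the kind of description we construct.

**Example 1.** Consider the integer restriction of the first example of Ralphs and Hassanzadeh,

$$z(b)=\min\{3x_1+\tfrac72x_2+3x_3 : 6x_1+5x_2-4x_3=b,\ x\in\mathbb Z_+^3\}.$$

Its optimal solutions, over all $b$, form sixteen sets:

- the six rays $(0,j,0)+\mathbb Z_+e_1$ for $j=0,\dots,5$;
- the four rays $(i,j,0)+\mathbb Z_+e_3$ for $i,j\in\{0,1\}$; and
- the six points $(2,0,2)$, $(2,0,1)$, $(2,1,2)$, $(2,1,1)$, $(3,0,1)$, $(3,1,1)$.

The rays come from Gomory's group relaxations. The six points serve the right-hand sides $4,8,9,13,14,19$, at which those relaxations fail. ■

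With $m$ constraints, such exceptional sets can have any dimension below $m$, and there are exponentially many directions in which they might lie. We show that all of them can be found, and the list certified complete, in time polynomial in the size of the list.

In Section 3, we review group relaxations. In Section 4, we recall the *standard pairs* of a PILP and show that they give a smallest description of its lexicographically optimal solutions by linear sets. Our main result, Theorem 1 in Section 5, constructs all $N$ standard pairs in time $N^5\operatorname{poly}(L)$, with no restriction on $m$, $n$, or the coefficients.

Theorem 2 in Section 6 extends the method to descriptions in which a fixed number of variables range over intervals. In Section 7, Theorem 3 applies both results to the MILP. With a fixed number of linearly independent continuous columns, it constructs a smallest description by boxes. In general, it constructs an explicit Jeroslow Formula in time polynomial in the length of that formula. Finally, Theorem 4 in Section 8 shows that no such guarantee is possible for the points of strict local convexity alone, unless P = NP.

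Two qualifications apply throughout. The size of a description may be exponential in $L$ and may depend on the tie-breaking order. Also, every right-hand side is a parameter, including that of any row expressing an upper bound on a variable.

## 2 Related Work

Blair and Jeroslow (1982) showed that PILP value functions are Gomory functions, and Blair (1995) gave a closed form for the mixed case. Constructive methods have used Gröbner bases (Conti and Traverso, 1991; Schultz et al., 1998) or recursion over right-hand sides (Kong et al., 2006; Brown et al., 2020). Fallah et al. (2024) extend the algorithm of Ralphs and Hassanzadeh to problems with non-parametric constraints and a bounded feasible region. Polynomial-time results on parametric integer optimization (Barvinok and Woods, 2003; Eisenbrand and Shmonin, 2008) fix the number of variables. For output-sensitive complexity in the related multiobjective setting, see Bökler et al. (2017).

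Standard pairs were introduced for monomial ideals by Sturmfels et al. (1995), and their number is called the *arithmetic degree*. The work closest to ours is that of Hoşten and Thomas (1999a, 1999b, 2003). They connected standard pairs with the group relaxations of Gomory (1969) and Wolsey (1971), and they treated the arithmetic degree as a measure of the complexity of a family of PILPs. They also proved the *Chain Theorem*, according to which the index sets of standard pairs occur in saturated chains. Sections 3 and 4 are largely a self-contained account of this theory. In particular, the proof of Lemma 1 is their argument.

The usual way to compute standard pairs is to compute a Gröbner basis first and then decompose its initial ideal. To our knowledge, no bound polynomial in the input length and the arithmetic degree was known for this task. We generate solutions in order of increasing weight, as do shortest path methods for the group problem and the algorithm of Faugère et al. (1993). Those methods enumerate a finite set, whereas the sets we must extend are infinite and have large dimension. Our contribution is to confine the next solution to polynomially many line segments and to search those segments by counting.

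## 3 The Group Relaxations

In Sections 3–6, all variables are integer. We write the problem as $\min\{c^\top x: Ax=b,\ x\in\mathbb Z^n_+\}$ and assume that $A$ has rank $m$. For $\tau\subseteq[n]=\{1,\dots,n\}$, the sets $\mathbb Z^\tau$, $\mathbb Z_+^\tau$, and $\mathbb R^\tau$ consist of vectors supported on $\tau$. We abbreviate $\tau\cup\{j\}$ by $\tau+j$.

We write $x'\prec x$ if $(c^\top x',x'_1,\dots,x'_n)$ is lexicographically smaller than $(c^\top x,x_1,\dots,x_n)$. This total order is invariant under translation.

**Definition 1.** *Let $X_\tau=\{x\in\mathbb Z^n: x_j\ge0\text{ for } j\notin\tau\}$. The* fiber *of $x\in X_\tau$ is $\{x'\in X_\tau: Ax'=Ax\}$, and $x$ is* $\tau$-optimal *if it is the $\prec$-least point of its fiber. The set $\tau$ is a* face *if $0$ is $\tau$-optimal.*

Minimizing over a fiber is the *group relaxation* with respect to $\tau$. Let $S$ be the set of $\emptyset$-optimal points. This is the set we wish to construct, since $z(Ax)=c^\top x$ for $x\in S$.

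Fix a positive integer $\Gamma$ of polynomial encoding length that is at least $n$ times the absolute value of every subdeterminant of $A$. Call $g\in\mathbb Z^n\setminus\{0\}$ *short* if $Ag=0$ and $\|g\|_\infty\le\Gamma$. Every integer vector in the kernel of $A$ is a sum of short vectors that are sign-compatible with it (Cook et al., 1986). Indeed, we can write it as a nonnegative combination of at most $n$ sign-compatible primitive circuits and split off the integer parts of the coefficients.

Let $\epsilon=1/(\Gamma+2)$ and $\tilde c=c+(\epsilon,\epsilon^2,\dots,\epsilon^n)$. Since $\Gamma\epsilon/(1-\epsilon)<1$, a short vector $g$ satisfies $\tilde c^\top g<0$ if $g\prec0$, and $\tilde c^\top g>0$ otherwise.

**Proposition 1.** *For $x\in X_\tau$, the following are equivalent.*

1. *$x$ is $\tau$-optimal.*
2. *No short $g\prec0$ satisfies $x+g\in X_\tau$.*
3. *$x$ minimizes $\tilde c$ over its fiber.*
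4. *$x$ is the unique minimizer of $\tilde c$ over its fiber.*

**Proof.** Each of the other conditions implies (2). Suppose that (2) holds and let $x'\ne x$ be in the fiber of $x$. Write $x'-x$ as a sum of sign-compatible short vectors. Each summand $g$ satisfies $x+g\in X_\tau$, so $g\succ0$ and $\tilde c^\top g>0$. Summing gives (1), (3), and (4). ■

Condition (2) has three immediate consequences.

- **(P1)** Whether $x\in X_\tau$ is $\tau$-optimal depends only on the numbers $\min\{x_j,\Gamma\}$ for $j\notin\tau$. The property is preserved when coordinates are decreased within $X_\tau$.
- **(P2)** If $\tau\subseteq\sigma$ and $x\in X_\tau$ is $\sigma$-optimal, then $x$ is $\tau$-optimal.
- **(P3)** If $x$ is $\tau$-optimal and $x_j\ge\Gamma$, then $x$ is $(\tau+j)$-optimal.

In particular, $\tau$-optimal points exist only when $\tau$ is a face, and subsets of faces are faces.

**Proposition 2.**

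1. *The columns indexed by a face are linearly independent, and every maximal face has $m$ elements. The maximal faces can be listed so that the first $K$ take time $K^2\operatorname{poly}(L)$.*
2. *For each face $\tau$, we can compute in polynomial time a vector $\omega\in\mathbb Z_+^n$, vanishing exactly on $\tau$, such that every fiber in $X_\tau$ has a unique minimizer of $\omega$. This minimizer is $\tau$-optimal.*

**Proof.** Since $z(0)=0$, the empty set is a face. If a nonzero integer kernel vector $g$ were supported on a face, then one of $g$ and $-g$ would improve on $0$. This gives linear independence.

By Proposition 1 and LP duality, $\tau$ is a face if and only if the inequalities indexed by $\tau$ are all tight at some point of $D=\{\nu: A^\top\nu\le\tilde c\}$. Hence $D$ is a nonempty, pointed, simple polyhedron, and the maximal faces are the tight sets of its vertices. We list these by searching the connected graph of vertices and bounded edges.

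Since $D$ is simple, it has a point $\nu$ whose tight set is exactly $\tau$, and we can find one by linear optimization. Let $\omega$ be the vector $\tilde c-A^\top\nu$ with denominators cleared. It takes nonnegative integer values on $X_\tau$ and orders each fiber as $\tilde c$ does. Proposition 1 completes the proof. ■

When a face $\tau$ is fixed, we call $\omega^\top x$ the *weight* of $x$.

## 4 A Characterization of the PILP Value Function

The next definition refers to a set $I\subseteq[n]$. Until Section 6, we take $I=[n]$.

**Definition 2.** *For $\tau\subseteq I$, a point is* $\tau$-standard *if it is $\tau$-optimal and is not $(\tau+j)$-optimal for any $j\in I\setminus\tau$. A face $\tau\subseteq I$ is* top *if no larger face is contained in $I$.*

By enlarging $\tau$ as far as possible, we see that every $\tau$-optimal point is $\sigma$-standard for some $\sigma\supseteq\tau$.

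A *pair* $(u,\tau)$ consists of a set $\tau\subseteq I$ and a vector $u\in\mathbb Z_+^I$ with $u_\tau=0$. It represents the set $[u,\tau]=u+\mathbb Z_+^\tau$. We have $[u,\tau]\subseteq[w,\sigma]$ if and only if $\tau\subseteq\sigma$ and $u$ agrees with $w$ outside $\sigma$. The pair is *standard* if $[u,\tau]$ is maximal among the sets of this form contained in $S$.

A *linear set* is any set $x^0+\mathbb Z_+g^1+\dots+\mathbb Z_+g^s$ given by integer vectors.

**Proposition 3.** *A pair $(u,\tau)$ is standard if and only if $u$ is $\tau$-standard, and then $u_j<\Gamma$ for all $j$. The number $N$ of standard pairs is finite, and their sets cover $S$. The set $S$ is not the union of fewer than $N$ linear sets.*

**Proof.** By (P1)–(P3), we have $[u,\tau]\subseteq S$ if and only if $u$ is $\tau$-optimal. With (P2), this gives the characterization. The bound on $u$, and hence finiteness, follows from (P3). Each point of $S$ is $\sigma$-standard for some $\sigma$ and is therefore covered.

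Consider a linear set contained in $S$. Its generators $g^l$ are nonnegative. Let $\sigma$ be the union of their supports. By (P3), the point $x^0+\Gamma\sum_l g^l$ is $\sigma$-optimal, so the linear set is contained in the set of a single standard pair.

It remains to show that no standard pair $(u,\tau)$ can be omitted from a cover. Suppose that $u+\Gamma\sum_{j\in\tau}e_j$ lies in $[w,\sigma]$ for a standard pair $(w,\sigma)$. Since the entries of $w$ are less than $\Gamma$, we have $\tau\subseteq\sigma$. Then $[u,\tau]\subseteq[w,\sigma]$, and the two pairs coincide. ■

The next lemma ties each standard point to one with a larger index set. For our purposes, it is essential that the right-hand side is unchanged.

**Lemma 1** (after Hoşten and Thomas, 1999b). *Let $I\subseteq[n]$ be arbitrary. If $x$ is $\tau$-standard and $\tau$ is not top, then there are $i\in I\setminus\tau$ and a $(\tau+i)$-standard point $x'$ with $Ax'=Ax$.*

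**Proof.** The set $J$ of indices $j\in I\setminus\tau$ for which $\tau+j$ is a face is nonempty. For $j\in J$, let $x^j$ be the $(\tau+j)$-optimal point with $Ax^j=Ax$. Since $x$ is $\tau$-standard, we have $x^j\prec x$ and therefore $x^j_j<0$. This is the only negative coordinate of $x^j$ outside $\tau$, so the points $x^j$ are distinct. Let $x^i$ be the $\prec$-largest of them.

Let $j\in I\setminus(\tau+i)$. If $j\notin J$, then $\tau+i+j$ is not a face. If $j\in J$, then $x^j\in X_{\tau+i+j}$ and $x^j\prec x^i$. In either case, $x^i$ is not $(\tau+i+j)$-optimal. ■

**Example 2.** In Example 1, the point $(2,0,1)$ is $\emptyset$-standard, with right-hand side $8$ and cost $9$. Relaxing $x_1\ge0$ gives $(-2,4,0)$, of cost $8$. Relaxing $x_3\ge0$ gives $(0,0,-2)$, of cost $-6$. The lemma selects the smaller improvement, which corresponds to the standard pair $((0,4,0),\{1\})$. ■

## 5 Algorithm for Construction

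We process faces in order of decreasing size. We cannot afford to visit all of them, since a single maximal face has $2^m$ subsets. By Lemma 1, it is enough to visit the maximal faces and the faces obtained by deleting one index from the index set of a standard pair.

Fix a face $\tau$ and its weights. Given a set $W\subseteq X_\tau$, call a $\tau$-optimal point *missing* if it is not in $W$. Call $x\in X_\tau$ *exposed* if no point of $W$ in the fiber of $x$ has weight at most $\omega^\top x$. The second property can be tested from $W$ alone, and the following lemma uses it to certify optimality.

**Lemma 2.** *An exposed point exists if and only if a missing point exists. If a subset of $X_\tau$ contains a missing point of least weight, then every point of least weight among its exposed members is missing.*

**Proof.** A missing point is the unique point of least weight in its fiber, so it is exposed. If $x$ is exposed, then the $\tau$-optimal point of its fiber is missing, and that point either equals $x$ or has smaller weight. Both statements follow. ■

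Now let $\mathcal K$ be a list of standard pairs $(w,\sigma)$ with $\sigma\supseteq\tau$. Assume that it contains all those with $\sigma\supsetneq\tau$, and that it contains $(0,\tau)$ if $\tau$ is top. Put

$$W=\bigcup_{(w,\sigma)\in\mathcal K}(w+\mathbb Z^\sigma)\cap X_\tau .$$

By (P1) and (P2), every point of $W$ is $\tau$-optimal. Thus $x$ is exposed exactly when $Ax\notin AW$.

If $\tau$ is top, the *candidates* are the points $w+e_j$ with $(w,\tau)\in\mathcal K$ and $j\notin\tau$. Otherwise, they are the integer points of the sets

$$\{x\in w+e_j+\mathbb R^\sigma:\ x_\tau=0,\ \ 0\le x\le\Gamma\mathbf 1,\ \ Ax\in Av+A\mathbb R^{\tau+i}\}, \tag{5.1}$$

where $(w,\sigma)\in\mathcal K$, $(v,\tau+i)\in\mathcal K$, and $i,j\notin\tau$.

**Lemma 3.** *Each set (5.1) has dimension at most one. Every missing point is $\tau$-standard. If missing points exist, then one of least weight is a candidate.*

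**Proof.** The difference $d$ of two points of (5.1) lies in $\mathbb R^{\sigma\setminus\tau}$. Since the columns indexed by $\sigma$ are independent, $d$ is determined by the class of $Ad$ in $A\mathbb R^{\tau+i}/A\mathbb R^\tau$. This space has dimension one.

A missing point is $\sigma$-standard for some $\sigma\supseteq\tau$, so it lies in $w+\mathbb Z^\sigma$ for a standard pair $(w,\sigma)$. This pair is not in $\mathcal K$, and hence $\sigma=\tau$.

Weights and $W$ are invariant under translation by $\mathbb Z^\tau$, so we may choose a missing point $u$ of least weight with $u_\tau=0$. Its entries are less than $\Gamma$. Also, $u\ne0$, since $0$ is $\tau$-standard only when $\tau$ is top.

Choose $j$ with $u_j>0$. The point $u-e_j$ is $\tau$-optimal and has smaller weight, so it lies in $W$. Thus $u\in w+e_j+\mathbb R^\sigma$ for some $(w,\sigma)\in\mathcal K$. If $\tau$ is top, then $\sigma=\tau$ and $u=w+e_j$. Otherwise, Lemma 1 provides a standard pair $(v,\tau+i)$ with $Au\in Av+A\mathbb R^{\tau+i}$. ■

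A segment may contain exponentially many integer points. Those that are not exposed form a union of arithmetic progressions, and covering problems for arithmetic progressions are hard in general. Here, uniqueness of optimal solutions forces the progressions to be almost disjoint.

**Lemma 4.** *In time $|\mathcal K|^2\operatorname{poly}(L)$, we can find an exposed point of least weight in a set (5.1), or determine that there is none.*

**Proof.** Using the Hermite normal form (Schrijver, 1986), write the integer points of the set, if any, as $x(t)=x^0+td$ for $t=0,\dots,h$, with $\omega^\top d\ge0$. For $P=(w,\sigma)\in\mathcal K$, let

$$T_P=\{t\in\{0,\dots,h\}: Ax(t)\in A((w+\mathbb Z^\sigma)\cap X_\tau)\}.$$

We seek the least $t$ that lies in no $T_P$.

The system $Ax'=Ax(t)$, $x'\in w+\mathbb R^\sigma$ has at most one solution for each real $t$. Either it is solvable for at most one $t$, or it is solvable for all $t$ and its solution $x_P(t)$ is an affine function of $t$. In the latter case, $T_P$ is defined by the condition $x_P(t)\in X_\tau$. Integrality restricts $t$ to at most one residue class, and nonnegativity restricts it to an interval. In both cases, $T_P$ is a finite arithmetic progression that we can compute in polynomial time.

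Suppose that $T_P$ and $T_Q$ have two elements in common. At each of them, $x_P(t)$ and $x_Q(t)$ are $\tau$-optimal points of the same fiber, so they are equal. The affine functions $x_P$ and $x_Q$ therefore coincide, and $T_P=T_Q$.

After removing duplicates, we can thus list all integers lying in more than one progression, with their multiplicities. There are at most $|\mathcal K|^2$ of them. For any $h'\le h$, we can then count the elements of $\bigcup_PT_P$ in $\{0,\dots,h'\}$ by adding the counts for the individual progressions and subtracting the repetitions. Binary search on $h'$ finds the least integer outside the union. ■

**Algorithm**

> **Initialize:** List the maximal faces $F$ and output the pairs $(0,F)$.
>
> **for** $d=m,m-1,\dots,0$ **do**
>
> - If $d=m$, let $\mathcal T$ be the set of maximal faces. Otherwise, let $\mathcal T$ consist of the sets $\sigma\setminus\{i\}$, where $i\in\sigma$, $|\sigma|=d+1$, and some pair $(w,\sigma)$ has been output.
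> - For each $\tau\in\mathcal T$, repeat the following *pass* until it fails. Let $\mathcal K$ consist of the pairs $(w,\sigma)$ output so far with $\sigma\supseteq\tau$. Find an exposed candidate $u$ of least weight and output $(u,\tau)$.
>
> **end for**

**Theorem 1 (Output-Polynomial Construction).** *For every PILP with integer data and $z(0)=0$, the algorithm outputs each of the $N$ standard pairs exactly once and runs in time $N^5\operatorname{poly}(L)$. More precisely, for every $K\ge1$, it has either terminated or produced $K$ pairs after time $K^5\operatorname{poly}(L)$.*

**Proof.** Assume inductively that all standard pairs with index sets of size greater than $d$ have been output. By Lemma 1, $\mathcal T$ contains every index set of size $d$ that occurs in a standard pair.

For $\tau\in\mathcal T$, Lemmas 2 and 3 show that a successful pass outputs a new standard pair, and that a pass fails only when no point is missing. At that time, every standard pair $(u,\tau)$ has been output. Indeed, $u\in W$ gives $[u,\tau]\subseteq[w,\sigma]$ for a member of $\mathcal K$, and maximality forces equality.

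While at most $K$ pairs have been output, a pass examines at most $nK^2$ points or segments. By Lemma 4, it takes time $K^4\operatorname{poly}(L)$. Each pass either outputs a pair or completes a face, and at most $(m+1)K$ faces have been generated. Proposition 2 accounts for the initialization. ■

The algorithm uses only linear optimization and linear Diophantine equations. We record three consequences.

**Corollary 1.** *For a PILP as in Theorem 1, the following hold.*

1. *Each instance can be solved in time polynomial in $L$, $N$, and the encoding length of $b$.*
2. *The largest difference between $z(b)$ and the value of the LP relaxation, over all feasible $b$, can be computed in time polynomial in $L$ and $N$.*
3. *Let $V$ be the sum of the indices $[A\mathbb Z^n:A\mathbb Z^F]$ over the maximal faces $F$. In time polynomial in $L$ and $V$, we can decide whether every point of $S$ is $F$-optimal for some maximal face $F$. This is the property of being a* Gomory family *in the sense of Hoşten and Thomas (2003).*

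**Proof.** For (1), solve the linear system $Ax=b$, $x\in u+\mathbb R^\tau$ for each standard pair, and test whether the solution is in $\mathbb Z_+^n$.

For (2), we argue as in Hoşten and Sturmfels (2007). At $b=Ax$ with $x\in S$, the difference is $\max\{-c^\top g: Ag=0,\ g\ge-x\}$. Its maximum over $x\in[u,\tau]$ is the value of the same LP at $x=u$, with the bounds indexed by $\tau$ removed.

For (3), each maximal face $F$ has exactly one standard pair for each element of the finite group $A\mathbb Z^n/A\mathbb Z^F$. The property therefore holds exactly when $N=V$. We run the algorithm until it terminates or produces $V+1$ pairs. ■

## 6 Local Stability Regions

A standard pair either fixes a variable or leaves it unbounded. This is wasteful for a continuous variable, which typically ranges over an interval while the integer part of the solution stays fixed. In this section, we allow intervals for a set $C$ of $k$ variables and put $I=[n]\setminus C$. These variables are still integer for now. In Section 7, they will stand for continuous variables.

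We write points as $x=(x_I,x_C)$. A *box* is a set

$$[u,\tau]\times\{y\in\mathbb Z_+^C: y\le\beta\},\qquad \beta\in(\mathbb Z_+\cup\{\infty\})^C,$$

where $(u,\tau)$ is a pair on $I$, called the *pattern* of the box. A box is *standard* if it is maximal among the boxes contained in $S$, and we then also call its pattern standard. In this section, $N$ is the number of standard boxes. Let

$$Y(u,\tau)=\{y\in\mathbb Z_+^C:(u,y)\text{ is }\tau\text{-optimal}\}.$$

This down-closed set is the range over which the variables in $C$ can move while every point of $[u,\tau]$ remains an optimal choice for the others.

**Proposition 4.**

1. *There are finitely many standard boxes, and they cover $S$. No smaller family of boxes has union $S$.*
2. *A pattern $(u,\tau)$ is standard if and only if some point $(u,y)$ is $\tau$-standard.*
3. *There is a grid in $\mathbb Z_+^C$, with at most $N+1$ values in each coordinate, that contains all minimal non-members of all the sets $Y(u,\tau)$.*
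4. *There are at most $N$ maximal faces.*

**Proof.** By (P1)–(P3), a box lies in $S$ exactly when $(u,\min\{\beta,\Gamma\mathbf 1\})$ is $\tau$-optimal. An entry of $u$ or $\beta$ that is at least $\Gamma$ can be made unbounded. Hence every box in $S$ lies in one of finitely many standard boxes, whose finite entries are less than $\Gamma$. As in Proposition 3, the point $(u+\Gamma\sum_{j\in\tau}e_j,\min\{\beta,\Gamma\mathbf 1\})$ of a standard box lies in no other standard box. This proves (1).

For a standard box, maximality makes $(u,\min\{\beta,\Gamma\mathbf 1\})$ $\tau$-standard. Conversely, suppose that $(u,y)$ is $\tau$-standard. The box with pattern $(u,\tau)$ and $\beta=y$ lies in a standard box with some pattern $(w,\sigma)$. Then $(u,y)$ is $\sigma$-optimal, so $\sigma=\tau$ and $w=u$. This proves (2).

The set $Y(u,\tau)$ is the union of the sets $\{y\le\beta\}$ over the standard boxes whose pattern contains $[u,\tau]$. Coordinate $l$ of a minimal non-member is therefore $0$ or one of the numbers $\beta_l+1$. This proves (3).

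Finally, the unbounded coordinates of a standard box form a face. For a maximal face $F$, a standard box containing $\mathbb Z_+^F$ thus has exactly $F$ as its set of unbounded coordinates. This proves (4). ■

We use two known results. In any fixed dimension, a linear function can be minimized over the integer points of a rational polyhedron in polynomial time (Lenstra, 1983), and the integer points of a rational polytope can be counted in polynomial time (Barvinok, 1994). By the Hermite normal form, both apply within a given rational affine subspace of fixed dimension, whatever the ambient dimension.

**Theorem 2 (Construction with Stability Regions).** *For each fixed $k=|C|$, the standard boxes of a PILP with integer data and $z(0)=0$ can be constructed in time polynomial in $L$ and their number $N$.*

**Proof.** We compute all standard patterns together with their sets $Y$. As before, we process faces $\tau\subseteq I$ in order of decreasing size. We visit the top faces, which are the maximal sets among the $F\cap I$ for maximal faces $F$. We also visit the faces obtained by deleting one index from a standard pattern. By Lemma 1 and Proposition 4, these suffice, and there are at most $(m+1)N$ of them.

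*Setup at a face $\tau$.* The list $\mathcal K$ contains all standard patterns $(w,\sigma)$ with $\sigma\supsetneq\tau$, for which we put $Y'(w,\sigma)=Y(w,\sigma)$. It also contains the patterns $(w,\tau)$ found so far, beginning with $(0,\tau)$. For each of the latter, we maintain a down-closed set $Y'(w,\tau)\supseteq Y(w,\tau)$, initially $\mathbb Z_+^C$. Let

$$W=\bigcup_{(w,\sigma)\in\mathcal K}\{x\in X_\tau: x_I\in w+\mathbb Z^\sigma,\ x_C\in Y'(w,\sigma)\}.$$

The missing points are exactly the $\tau$-standard points whose pattern is not in $\mathcal K$.

The candidates are now the integer points of the sets

$$\{x: x_I\in w+e_j+\mathbb R^\sigma,\ \ x_\tau=0,\ \ 0\le x\le\Gamma\mathbf 1,\ \ Ax\in A_Iv+A\mathbb R^{(\tau+i)\cup C}\}, \tag{6.1}$$

where $(w,\sigma),(v,\tau+i)\in\mathcal K$ and $i,j\in I\setminus\tau$. The last condition is omitted when $\tau$ is top.

A solution of the equations in (6.1) is determined by $x_C$ and the class of $Ax$ modulo $A\mathbb R^\tau$. These equations therefore define an affine subspace of dimension at most $2k+1$. By (P1), a missing point of least weight satisfies $x_C\le\Gamma\mathbf 1$. Its pattern is not $(0,\tau)$. The proof of Lemma 3 now shows that if missing points exist, then one of least weight is a candidate.

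Unlike before, $W$ may contain points that are not $\tau$-optimal. Say that $x\in W$ *clashes* if its fiber contains another point of $W$ whose weight is no greater. Let $\gamma$ be the least weight of a clashing point, with $\gamma=\infty$ if there is none. In each iteration, exactly one of the following cases applies.

*Case i. Some exposed candidate has weight less than $\gamma$.* Choose one of least weight. It is missing by Lemma 2, so it has a new standard pattern, which we add to $\mathcal K$.

*Case ii. There is no such candidate and $\gamma<\infty$.* Then every $\tau$-optimal point of weight less than $\gamma$ lies in $W$. Take a clashing point $x$ of weight $\gamma$ with $x_\tau=0$. It is not $\tau$-optimal, so $x=(w,y)$ with $(w,\tau)\in\mathcal K$ and $y\in Y'(w,\tau)$.

For $l\in C$ with $y_l>0$, the point $x-e_l$ lies in $W$ and has weight less than $\gamma$. It must be $\tau$-optimal, since otherwise it would clash with the $\tau$-optimal point of its fiber. Thus $y$ is a minimal non-member of $Y(w,\tau)$. We remove $y+\mathbb Z_+^C$ from $Y'(w,\tau)$.

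*Case iii. There is no such candidate and $\gamma=\infty$.* Then $W$ contains every $\tau$-optimal point. Since nothing clashes, it contains no others. All standard patterns at $\tau$ are therefore listed, and $Y'=Y$. By Proposition 4, the initial pattern $(0,\tau)$ is standard unless $Y(0,\tau)$ is covered by the listed sets $Y(0,\sigma)$ with $\sigma\supsetneq\tau$. We discard it in that case and move to the next face.

By Proposition 4, Case i occurs at most $N$ times and Case ii at most $(N+1)^{k+1}$ times. It remains to perform one iteration in polynomial time. Using the coordinates of the minimal non-members found so far, partition $\mathbb Z_+^C$ into at most $(N+1)^k$ products of intervals, called *cells*, so that each $Y'$ is a union of cells.

*Computing $\gamma$.* We enumerate the patterns and cells of a clashing point $x$ and its competitor $x'$. We also enumerate an inequality $x'_j\le x_j-1$ or $x'_j\ge x_j+1$ expressing $x'\ne x$. We may fix $x_I=w$. The equation $Ax'=Ax$ determines $x'_I$ from $x_C$ and $x'_C$, so each resulting problem has dimension at most $2k$. Lenstra's algorithm applies.

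*Finding an exposed candidate.* Let $Q$ be a set (6.1), intersected with any additional linear inequalities that restrict its integer points to weights less than $\gamma$. We show how to count its exposed points.

Each fiber contains at most one point of $W$ of weight less than $\gamma$. Hence the number of integer points of $Q$ that are not exposed equals the number of integer solutions $(x,x')$ of

$$x\in Q,\qquad x'\in W,\qquad Ax'=Ax,\qquad \omega^\top x'\le\omega^\top x. \tag{6.2}$$

Fix the cell of $x'_C$. Replacing the condition $x'\in W$ by nonnegativity outside $\tau$ gives a polytope. It is bounded because $\omega$ is positive outside $\tau$ and the columns indexed by $\tau$ are independent. The solutions of (6.2) are the integer points of this polytope that lie in a union of affine subspaces, one for each pattern whose set $Y'$ contains the cell.

Each of these subspaces has dimension at most $3k+1$, since $x$ and $x'_C$ determine $x'$. Every nonempty intersection of them is therefore an intersection of at most $3k+2$ of them, and we can list the distinct intersections in polynomial time. Barvinok's algorithm counts the points in each intersection, and Möbius inversion gives the count for the union.

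Summing over the cells and subtracting from $|Q\cap\mathbb Z^n|$ gives the number of exposed points in $Q$. Binary search, first on the weight and then on the coordinates, finds one of least weight.

Finally, the cells give the maximal sets $\{y\le\beta\}$ contained in each $Y(u,\tau)$. We form the corresponding boxes and discard those contained in others. ■

## 7 An Explicit Jeroslow Formula

We now return to (MVF), in which the variables indexed by $C$ are continuous. Following Blair (1995), we decompose the problem according to the bases of the *continuous restriction*

$$z_C(b)=\min\{c_C^\top y: A_Cy=b,\ y\ge0\}.$$

Let $\mathcal E$ be its set of lexicographically dual feasible bases. These are the maximal faces for $(A_C,c_C)$ after redundant rows are deleted, so they can be listed by Proposition 2. If $C=\emptyset$, we take $\mathcal E=\{\emptyset\}$.

For $E\in\mathcal E$, fix the continuous variables outside $E$ to zero. Let $z_E$ be the value function of the resulting problem and let $O_E$ be its set of lexicographically optimal solutions, over all real right-hand sides. Every feasible instance of the continuous restriction has an optimal solution supported on a member of $\mathcal E$. Hence $z=\min_{E\in\mathcal E}z_E$.

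Let $\delta_E$ be the absolute determinant of a nonsingular $|E|\times|E|$ submatrix of $A_E$, with $\delta_\emptyset=1$. Consider the PILP

$$\hat z_E(t)=\min\{\delta_Ec_I^\top x+c_E^\top\eta:\ \delta_EA_Ix+A_E\eta=t,\ \ x\in\mathbb Z_+^I,\ \eta\in\mathbb Z_+^E\}, \tag{7.1}$$

and let $S_E$ be its set of lexicographically optimal solutions.

**Proposition 5.** *We have $O_E=\{(x,y): (x,\lfloor\delta_Ey\rfloor)\in S_E\}$. Moreover, the fractional part $\phi_E(b)=\delta_Ey-\lfloor\delta_Ey\rfloor$ is the same for all solutions $(x,y)\in\mathbb Z^I\times\mathbb R^E$ of $A_Ix+A_Ey=b$.*

**Proof.** For two such solutions, $A_E(y-y')$ is integral, so $\delta_E(y-y')$ is integral by Cramer's rule. This proves the second statement. It follows that $(x,y)\mapsto(x,\lfloor\delta_Ey\rfloor)$ is a bijection between the feasible solutions for $b$ and those of (7.1) for $t=\delta_Eb-A_E\phi_E(b)$. This bijection preserves $\prec$. ■

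The vector $\phi_E(b)$, if it exists, can be computed in polynomial time by the Hermite normal form. We obtain

$$z(b)=\min_{E\in\mathcal E}\ \frac1{\delta_E}\Big(\hat z_E\big(\delta_Eb-A_E\phi_E(b)\big)+c_E^\top\phi_E(b)\Big), \tag{7.2}$$

where a term is omitted if $\phi_E(b)$ does not exist.

Like the Jeroslow Formula of Blair (1995), this expression rounds $b$, evaluates a PILP value function, and adds a linear correction. We call it *explicit* when each $\hat z_E$ is given by its standard pairs. Its *length* is the total number of these pairs. An explicit formula can be evaluated without solving any optimization problem.

A *mixed box* is a set $[u,\tau]\times\{y\in\mathbb R^E: 0\le y<h\}$ with $h\in(0,\infty]^E$.

**Theorem 3 (Construction of the MILP Value Function).** *Consider (MVF) with integer data and $z(0)=0$.*

1. *The explicit formula (7.2) can be constructed in time polynomial in $L$ and its length, for any numbers of constraints, integer variables, and continuous variables.*
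2. *Let $N_E$ be the least number of mixed boxes whose union is $O_E$. If the rank of $A_C$ is fixed, such smallest families can be constructed for all $E\in\mathcal E$ in time polynomial in $L$ and $\sum_EN_E$.*

*In particular, for a fixed number of linearly independent continuous columns, a smallest description of all lexicographically optimal solutions by mixed boxes can be constructed in output-polynomial time.*

**Proof.** Each problem (7.1) satisfies $\hat z_E(0)=0$, and deleting redundant rows does not change $S_E$. Each $E$ contributes at least one pair and one box, so $\mathcal E$ can be listed within the stated time. Part (1) now follows from Theorem 1.

By Proposition 5, a mixed box lies in $O_E$ exactly when the box with the same pattern and $\beta=\lceil\delta_Eh\rceil-\mathbf 1$ lies in $S_E$. The maximal mixed boxes thus correspond to the standard boxes, with $h=(\beta+\mathbf 1)/\delta_E$. Part (2) follows from Proposition 4 and Theorem 2. If the continuous columns are independent, then $\mathcal E=\{C\}$. ■

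**Example 3.** Let $z(b)=\min\{y: Mx+y=b,\ x\in\mathbb Z_+,\ y\ge0\}$ for a positive integer $M$. The optimal solutions form the single mixed box $\mathbb Z_+\times[0,M)$, while the explicit formula has length $M$. Part (2) of the theorem can therefore give an exponentially shorter description than part (1). ■

When $|\mathcal E|>1$, minimality holds separately for each basis. Some terms may never attain the minimum in (7.2).

## 8 Points of Strict Local Convexity

The representation of Ralphs and Hassanzadeh (2014) is

$$z(b)=\inf_{\hat b\in B_{min}}\{z(\hat b)+z_C(b-\hat b)\},$$

where the epigraph of $z_C$ is assumed to be pointed. The minimal set $B_{min}$, which they identify with the points of strict local convexity, consists of those $b$ for which $(b,z(b))$ lies on no translate of $z_C$ based at another point of the graph of $z$.

In the instances below, $b\in B_{min}$ exactly when every optimal solution for $b$ has $y=0$, and that solution is then unique. We denote the set of these integer parts by $S_{min}$. We measure the size of the representation by the number of maximal sets $[u,\tau]$ contained in $S_{min}$.

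**Theorem 4 (Hardness of the Minimal Representation).**

1. *Unless P = NP, the maximal sets $[u,\tau]\subseteq S_{min}$ cannot be listed in output-polynomial time. This holds even when $z_C$ is a norm and there are at most two such sets.*
2. *An output-polynomial algorithm for listing them on instances with one continuous variable would give an output-polynomial algorithm for listing the maximal independent sets of a hypergraph.*

**Proof.** For (1), let $a_1,\dots,a_m$ be positive integers. It is NP-complete to decide whether $a^\top v=0$ for some $v\in\{-1,1\}^m$ (Karp, 1972).

Take integer columns $2e_1,\dots,2e_m$ of cost $0$, and one integer column $\mathbf 1$ of cost $m$. Take continuous columns $\pm e_i$ of cost $2$, and $\pm(a_je_i-a_ie_j)$ of cost $a_i+a_j$ for $i<j$. Then $z_C$ is a norm and $z_C(v)\ge\|v\|_1$. Equality holds exactly when $a^\top v=0$, since such a vector is a sign-compatible combination of the continuous columns of the second kind.

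The integer columns generate the right-hand sides $2s$ and $2s+\mathbf 1$ for $s\in\mathbb Z_+^m$. The former have a unique solution of cost $0$ and belong to $B_{min}$.

At $2s+\mathbf 1$, a solution using the column $\mathbf 1$ costs at least $m$, with equality only for the integer part $(s,1)$ and $y=0$. A solution not using this column leaves a residual $v$ with odd entries. Its cost is at least $m$, and equality is attainable exactly when the partition instance is solvable.

Thus $S_{min}=\mathbb Z_+^m\times\{0\}$ if the instance is solvable, and $S_{min}=\mathbb Z_+^m\times\{0,1\}$ otherwise. An output-polynomial algorithm would distinguish these cases in polynomial time.

For (2), let $h^1,\dots,h^T\in\{0,1\}^p$ be the incidence vectors of the nonempty edges of a hypergraph. Consider

$$\begin{aligned}\min\ &-3Tw-\sum_{t=1}^Ttx_t\\ \text{s.t. }\ &s+\sum_{t=1}^Th^tx_t=b',\qquad 2w+\sum_{t=0}^Tx_t=b'',\qquad Tx_0+\sum_{t=1}^Ttx_t+y=b''',\end{aligned}$$

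where all variables are nonnegative and only $y$ is continuous.

Any two units of $x$ can be replaced by one unit of $w$, with $s$ and $y$ increased to compensate, and this lowers the cost. So every optimal solution has $\sum_tx_t\le1$, and the parity of $b''$ determines this sum.

Among solutions with $y=0$, those with $x=0$, or with $x=e_t$ for $t\ge1$, are uniquely optimal for all $s$ and $w$. A solution with $x=e_0$ can be improved if $s\ge h^t$ for some $t$, and it is uniquely optimal otherwise. The maximal sets in $S_{min}$ therefore consist of $T+1$ known sets and one further set for each maximal independent set of the hypergraph. ■

The algorithm of Fredman and Khachiyan (1996) lists maximal independent sets in quasi-polynomial time in the input and output size. We know of no output-polynomial algorithm for that problem. Theorem 3 does apply to the instances in part (2), because its output also includes the local stability regions.

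## 9 Conclusion

For every pure integer problem that is bounded below, a smallest description of the lexicographically optimal solutions by linear sets can be constructed in output-polynomial time. The method rests on two facts. The next missing solution lies on one of polynomially many segments determined by the solutions already found. On each segment, uniqueness of optimal solutions turns the search into a counting problem.

In the mixed case, the choice of representation matters. An explicit Jeroslow Formula can always be constructed in time polynomial in its length. So can a smallest description by mixed boxes, when there is a fixed number of linearly independent continuous columns. The points of strict local convexity alone admit no such algorithm unless P = NP. We do not know whether the rank assumption in part (2) of Theorem 3 can be removed. Nor do we know whether $S_{min}$ can be constructed in quasi-polynomial time in the input and output size when the number of continuous variables is fixed.
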